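# The Price of Smoothness in DeepIV: Optimal Trade-offs between Samples and Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric instrumental variable (IV) regression when the first stage is a generative model, as in DeepIV and Regularized DeepIV. Existing guarantees treat integration against this model as free. We determine, up to constants, the minimax $L_2$ error attainable from $n$ observations and $N\ge n$ queries to the first stage, for general finite function classes and every source exponent $\beta$. For $\beta\le1$, DeepIV with a plain Monte Carlo average and no penalty is optimal in both resources, because its simulation noise acts as Tikhonov regularization. For $\beta>1$, there is an exponential gap between statistics and computation. For a class of fixed size the best squared error is $n^{-\beta/(\beta+1)}$, but every algorithm incurs error at least of order $n^{-1/2}(\log N)^{1-\beta}$, even if it can sample the first stage in both directions and evaluate its density. An estimator that needs no minimax oracle attains the whole trade-off. The barrier persists when the first stage is given as a circuit: no polynomial-time algorithm attains error $n^{-1/2-\nu}$ for any $\nu>0$ unless $\mathsf{BPP}=\mathsf{BQP}$.

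## 1 Introduction

Instrumental variables identify causal effects under unobserved confounding, and the same equations arise in proximal causal inference and off-policy evaluation. In nonparametric IV (NPIV) regression (Newey and Powell, 2003), one observes i.i.d. copies of a covariate $X$, an outcome $Y$ and an instrument $Z$, and solves
$$\mathcal Th=r_0,\qquad \mathcal Th=\mathbb E[h(X)\mid Z],\quad r_0=\mathbb E[Y\mid Z].$$
The target is the least-norm solution $h_0$. Its smoothness is measured by the exponent $\beta$ in the source condition $h_0=(\mathcal T^*\mathcal T)^{\beta/2}w_0$.

DeepIV (Hartford et al., 2017) fits a generative model of $X$ given $Z$ and then minimizes the squared residual $Y-\mathcal Th$ over a class $\mathcal H$. Li et al. (2024) add a Tikhonov penalty and prove $L_2$ rates for the resulting Regularized DeepIV (RDIV) in terms of a critical radius $\delta_n$. The appeal of this approach is computational, since it avoids minimax optimization. It leaves three questions open.

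The first concerns cost. The function $\mathcal Th$ has to be computed by simulation, and it is not known how many draws are needed. The second is whether the exponent $2\beta/(\beta+2)$ of RDIV reflects a real limit. The third concerns high smoothness. Classical theory suggests the squared error $\delta_n^{2\beta/(\beta+1)}$. Yet the guarantees for general classes that improve on $\delta_n$ use iterated regularization, and their proofs need the population iterates to lie in $\mathcal H$. Can an efficient method benefit from a large $\beta$ when we only know that $h_0\in\mathcal H$?

**Table 1.** Squared $L_2$ error. The last three rows are matching upper and lower bounds from Theorem 4, where $N$ is the number of first-stage queries.

| | $\beta\le 1$ | $\beta>1$ |
|---|---|---|
| Li et al. (2024), free integration | $\delta_n^{2\beta/(\beta+2)}$ | $\delta_n^{2\min(\beta,2)/(2+\min(\beta,2))}$ |
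| Bennett et al. (2023b), minimax oracle | $\delta_n^{2\beta/(\beta+1)}$ | $\delta_n$ |
| Iterated versions, iterates in $\mathcal H$ | | $\delta_n^{2\beta/(\beta+2)}$ |
| Optimal, $N=n$ | $\delta_n^{2\beta/(\beta+2)}$ | $\delta_n^{2/3}$, up to logarithms |
| Optimal, $n^2\le N\le\mathrm{poly}(n)$ | $\delta_n^{2\beta/(\beta+1)}$ | $\delta_n$, up to logarithms |
| Optimal, $N$ unlimited | $\delta_n^{2\beta/(\beta+1)}$ | $\delta_n^{2\beta/(\beta+1)}$ |

We answer the three questions by computing the minimax risk as a function of both $n$ and $N$. For $\beta\le1$, the RDIV exponent is exactly the optimal exponent in the simulation budget. At $\beta=1$ there is a phase transition. For a class of fixed size, the optimal statistical rate costs of order $n^{3/2}$ queries when $\beta=1$, and $\exp(\Theta(n^{1/(2\beta+2)}))$ queries when $\beta>1$.

Our contributions are (a) the exact trade-off, together with an estimator that attains it by a single minimization over $\mathcal H$; (b) a proof that realizability of the iterates cannot simply be dropped from existing results; and (c) a hardness theorem that does not rely on a query model.

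## 2 Related Works

**NPIV with general function approximation.** Dikkala et al. (2020) and Bennett et al. (2023a,b) analyze adversarial estimators. Li et al. (2024) is the closest work and our starting point. Ghassami et al. (2025) reduce its sensitivity to first-stage error, and Tan and Syrgkanis (2026) make it adaptive to $\beta$. Both assume explicitly that the Tikhonov iterates lie in $\mathcal H$ when they exploit high smoothness. Statistical lower bounds are known for smoothness classes (Chen and Reiss, 2011; Meunier et al., 2024; Kim et al., 2025). To our knowledge, no earlier work bounds from below the number of first-stage queries.

**Simulation and regularization.** The bias of simulated least squares is classical (Laffont et al., 1995), and so is the link between training noise and Tikhonov regularization (Bishop, 1995). Puli and Ranganath (2020) discuss the one-draw DeepIV objective. Polynomial filters are standard for inverse problems (Engl et al., 1996), and Cohen-Steiner et al. (2018) estimate spectral moments by random walks. Our estimator combines these ideas.

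**Computational lower bounds.** Exponential query bounds are known for spectrum estimation (Jin et al., 2023) and for entries of matrix functions (Montanaro and Shao, 2024). Those problems have no sample size or source condition, so they do not determine a statistical rate. We borrow random vertex names from Childs et al. (2003), the broadcast process from Evans et al. (2000), and the finite-energy argument from the random-cluster model (Grimmett, 2006). Our hardness proof adapts the clock construction used by Harrow et al. (2009). It encodes signs in a random walk as Janzing and Wocjan (2006) do.

## 3 Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(X)$ or $L_2(Z)$. The adjoint of $\mathcal T$ is $\mathcal T^*q=\mathbb E[q(Z)\mid X]$. We put $A=\mathcal T^*\mathcal T$, so $0\preceq A\preceq I$. The conditional law of $X$ given $Z=z$ is $g_0(\cdot\mid z)$. We use TV, KL and $\chi^2$ for the usual divergences. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $H^2\le \mathrm{KL}\le\chi^2$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\beta$. For integers $1\le k\le n\le N$, we set
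$$\bar\beta=\min(\beta,1),\qquad \delta_n=\sqrt{k/n},\qquad \delta_N=\sqrt{k/N},\qquad \Lambda=\log(eN/k).$$

## 4 Problem Statement and Preliminaries

**Assumption 1 (Realizability and source condition).** We have $|Y|\le1$. The class $\mathcal H$ consists of at most $2^k$ functions with values in $[-1,1]$. It contains a solution $h_0$ of $\mathcal Th=r_0$ such that $h_0=A^{\beta/2}w_0$, where $\beta>0$ and $\|w_0\|\le1$.

Such an $h_0$ is orthogonal to $\ker\mathcal T$, so it is the least-norm solution. Like Ghassami et al. (2025), and unlike Li et al. (2024), we do not require $w_0\in\mathcal H$. We assume neither uniqueness nor bounds on densities.

To isolate the cost of using a generative model, we let the model be exact until Section 7.

**Definition 2 (First-stage queries).** A query is one of the following:

- a *joint draw* of $(X,Z)$;
- a *forward draw* of $X$ given $Z=z$, at a chosen $z$;
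- a *backward draw* of $Z$ given $X=x$, at a chosen $x$;
- an evaluation of the joint and marginal densities at a chosen $(x,z)$.

Our estimators never evaluate densities. Our lower bounds use finite spaces, where densities are probability mass functions.

A learner knows $\mathcal H$ and $\beta$, receives $n$ observations, and makes at most $N$ adaptive queries. Its other computation is unrestricted, and its output need not lie in $\mathcal H$. The minimax risk is
$$\mathfrak R=\sup_{\mathcal H}\ \inf_{\text{learner}}\ \sup_P\ \mathbb E\|\hat h-h_0\|^2,$$
where the suprema range over the sample spaces, classes and laws allowed by Assumption 1. We write $\mathfrak R^{\to}$ for the same quantity when backward draws are forbidden, as they are in DeepIV.

## 5 Monte Carlo DeepIV and Its Filtered Version

> **Algorithm 1: Filtered DeepIV**
>
> **Input:** integers $m\le n$, $B$, $J$ and a polynomial $\varphi$. Put $\alpha=1/B$ and $\psi(t)=\varphi(t)-1+t=\sum_r\psi_rt^r$.
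>
> 1. For each $i\le m$, make $B$ forward draws at $Z_i$. Let $\bar h_i$ be the average of $h$ over them.
> 2. If $\psi=0$, set $\hat Q=0$. Otherwise run $J$ independent chains of length $\deg\psi$. Each chain starts at a point $X_0'$ from a joint draw. It moves from $X_r'$ to $X_{r+1}'$ by a backward draw followed by a forward draw. Let $\hat Q(h)$ be the average of $\sum_r\psi_r h(X_0')h(X_r')$ over the chains.
> 3. **Output** a minimizer $\hat h$ over $\mathcal H$ of $\ \hat{\mathcal L}(h)=\frac1m\sum_{i\le m}(Y_i-\bar h_i)^2+\alpha\hat Q(h)$.

Given $Z_i$, the average $\bar h_i$ is independent of $Y_i$. Its mean is $\mathcal Th(Z_i)$ and its variance is $\alpha\operatorname{Var}(h(X)\mid Z_i)$. Hence
$$\mathbb E(Y_i-\bar h_i)^2=\mathbb E(Y-r_0)^2+\|\mathcal T(h-h_0)\|^2+\alpha\langle h,(I-A)h\rangle. \tag{1}$$
Moreover, $\hat Q(h)$ is unbiased for $Q(h)=\langle h,\psi(A)h\rangle$. Up to a constant, the population objective is therefore
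$$\mathcal L(h)=\|\mathcal T(h-h_0)\|^2+\alpha\langle h,\varphi(A)h\rangle. \tag{2}$$

We call the case $\varphi(t)=1-t$ *Monte Carlo DeepIV*. It skips step 2 and has no explicit penalty. For $\beta>1$ we use a power of the Fejér kernel,
$$\varphi(t)=F_L(t)^\ell,\qquad F_L(t)=\frac{1-\mathsf T_L(1-2t)}{2L^2t},\qquad \ell=\Big\lceil\frac{\beta-1}2\Big\rceil, \tag{3}$$
where $\mathsf T_L$ is the Chebyshev polynomial of degree $L$. This penalty acts mainly on singular values of $\mathcal T$ below $1/L$.

**Remark 3 (Comparison with DeepIV and RDIV).** The last term of (1) can be removed by using two independent batches of draws. RDIV starts from that unbiased objective and adds $\alpha\|h\|^2$. Equation (1) shows that a single batch already supplies essentially the same penalty, with $\alpha=1/B$.

## 6 Finite Sample Guarantees

**Theorem 4 (Optimal trade-off between samples and queries).** Let $1\le k\le n\le N$. If $0<\beta\le1$, then
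$$\mathfrak R\asymp\delta_n^{\frac{2\beta}{\beta+1}}+\delta_N^{\frac{2\beta}{\beta+2}}.$$
If $\beta>1$, then
$$\mathfrak R\asymp\underbrace{\delta_n^{\frac{2\beta}{\beta+1}}}_{\text{(i)}}+\underbrace{\frac{\delta_n}{\Lambda^{\beta-1}}}_{\text{(ii)}}+\underbrace{\frac{\delta_N^{2/3}}{\Lambda^{4(\beta-1)/3}}}_{\text{(iii)}}. \tag{4}$$
Algorithm 1 attains both rates, and Monte Carlo DeepIV attains the first.

**Theorem 5 (Forward models saturate at $\beta=1$).** For every $\beta>0$ and $1\le k\le n\le N$,
$$\mathfrak R^\to\asymp\delta_n^{\frac{2\bar\beta}{\bar\beta+1}}+\delta_N^{\frac{2\bar\beta}{\bar\beta+2}},$$
and Monte Carlo DeepIV attains this rate.

**Sketch of the proof.** The filter (3) reduces the squared regularization bias from $\alpha$ to $\alpha L^{2-2\beta}$. Its coefficients grow exponentially in $L$, so $N$ queries allow $L\asymp\Lambda$. This gives the upper bound.

For the lower bound, we let $\mathcal T$ act as a difference operator along a path of length of order $L$. Its nonzero singular values there are at least of order $1/L$. The candidates are $v+d$ and $v-d$, where $v$ and $d$ sit at opposite ends of the path and $\mathcal Td$ is too small to detect from outcomes. One sign in the middle of the path decides which candidate satisfies the source condition. To read that sign, a learner must carry a noisy bit across the path, which takes $e^{\Omega(L)}$ queries. Appendices A and B give the full proofs. $\blacksquare$

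We now interpret (4). Term (i) is the rate with unlimited computation. Terms (ii) and (iii) form the rate for $\beta=1$, with the radius of the source condition reduced to $\Lambda^{1-\beta}$. Thus polynomially many queries gain only logarithmic factors from smoothness beyond $\beta=1$. Reaching error $\delta_n^{1+\nu}$ requires $\Lambda\gtrsim\delta_n^{-\nu/(\beta-1)}$. For $\beta\le1$ and $N\asymp n$, the optimal error is $\delta_n^{2\beta/(\beta+2)}$, the RDIV rate.

**Remark 6 (Scope of the lower bounds).** The lower bounds hold even if $\mathcal T$ is injective. Terms (i) and (ii), and the first term of Theorem 5, also hold when the learner is given $\mathcal Th$ exactly for every $h\in\mathcal H$. They therefore apply to adversarial estimators with the closed critic class $\mathcal T(\mathcal H-\mathcal H)$. Appendix B.5 proves both claims. The hard first stages have very large likelihood ratios, so we do not rule out faster algorithms that evaluate a density known to be bounded.

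Density bounds do not help RDIV itself, as the next result shows.

**Proposition 7 (Iterated RDIV saturates).** Fix $\beta\ge1$, a sequence of penalties $\alpha_n\to0$, and any numbers of iterations. There are $c,C>0$ such that, for all large $n$, some instance of Assumption 1 has $|\mathcal H|=3$, $w_0\in\mathcal H$ and $c\le g_0\le C$, and on this instance iterated RDIV with the true $g_0$ satisfies $\|\hat h-h_0\|^2\ge cn^{-1/2}$ with probability at least $1/3$.

For $\beta>2$, the iterated guarantee in Section 9 of Li et al. (2024) therefore needs a hypothesis beyond those stated there. Realizability of the iterates is such a hypothesis.

## 7 Misspecified Setting and Model Selection

We now allow an estimated first stage and a class that misses $h_0$.

**Theorem 8 (Monte Carlo DeepIV under misspecification).** Replace $h_0\in\mathcal H$ in Assumption 1 by $|h_0|\le1$. Let the forward draws come from a fixed kernel $\hat g$, and put $\eta^2=\mathbb E\|\hat g(\cdot\mid Z)-g_0(\cdot\mid Z)\|_1^2$. Then Monte Carlo DeepIV satisfies
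$$\mathbb E\|\hat h-h_0\|^2\lesssim\min_{h\in\mathcal H}\big\{\|h-h_0\|^2+B\|\mathcal T(h-h_0)\|^2\big\}+B^{-\bar\beta}+B\Big(\frac km+\eta^2\Big).$$

The quantity $\eta^2$ is at most four times the mean squared Hellinger error, which maximum likelihood on a separate sample controls. If $h_0\in\mathcal H$ and $m=n$, the best $B$ gives the rate $(\delta_n^2+\eta^2)^{\bar\beta/(\bar\beta+1)}$. This improves the RDIV exponent for every $\beta<2$ and needs no density bounds.

When $\mathcal H$ is a list of $2^k$ separately trained models, Theorem 8 is an oracle inequality for model selection. Theorem 4 gives the exact cost of selection when the list contains $h_0$. The exponential gap is already present with two candidates.

## 8 Extension to Explicit First Stages

A learner could inspect the generative model instead of querying it. Under a standard complexity assumption, this does not improve the exponent.

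**Theorem 9 (Computational hardness).** Fix $\beta>1$ and $\nu,C>0$. Consider the instances of Assumption 1 with the finite class replaced by a segment $\{v+\mu d:|\mu|\le1\}$. Suppose a randomized algorithm receives $n$ observations and Boolean circuits that implement the four queries and evaluate $v$ and $d$. Suppose it runs in time polynomial in $n$ and the circuit sizes, and on every such instance outputs a circuit $\hat h$ with
$$\mathbb E\|\hat h-h_0\|^2\le Cn^{-1/2-\nu}.$$
Then $\mathsf{BPP}=\mathsf{BQP}$. In particular, integers can be factored in randomized polynomial time.

The exponent $1/2$ is sharp. On a grid of mesh $1/n$ in the segment, Monte Carlo DeepIV runs in polynomial time and has error $O(\sqrt{\log n/n})$. With exponentially many queries, Algorithm 1 on the same grid has error $O((\log n/n)^{\beta/(\beta+1)})$. Both bounds follow from Lemma 10 with the parameter choices of Appendix A.

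## 9 Conclusion

We determined the optimal $L_2$ error of NPIV with a generative first stage, as a function of the sample size, the query budget, the class size and the source exponent. Up to $\beta=1$, the simplest Monte Carlo form of DeepIV is optimal. Beyond $\beta=1$, smoothness improves the statistical rate, but under realizability alone no efficient method gains more than logarithmic factors from it through queries. It remains to identify the weakest assumptions on the first stage or the class that make higher smoothness usable in polynomial time.

## Appendix A: Proofs of the Upper Bounds

**Lemma 10.** Work in the setting of Theorem 8, with exact draws in step 2. Suppose that $0\le\varphi\le1$ and $t+\alpha\varphi(t)\ge c_0(t+\alpha)$ on $[0,1]$. Put
$$\mathsf b^2=\sup_{0\le t\le1}\frac{\alpha t^\beta\varphi(t)^2}{t+\alpha},\qquad \Delta=\max_{h\in\mathcal H}|\hat Q(h)-Q(h)|,\qquad \|f\|_\alpha^2=\|\mathcal Tf\|^2+\alpha\|f\|^2 .$$
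Then, with $C$ depending only on $c_0$,
$$\mathbb E\|\hat h-h_0\|^2\le C\Big(\min_{h\in\mathcal H}\frac{\|h-h_0\|_\alpha^2}\alpha+\mathsf b^2+\frac{k/m+\eta^2}{\alpha}+\eta+\mathbb E\Delta\Big).$$

*Proof.* Write $f=h-h_0$. By (2),
$$\mathcal L(h)-\mathcal L(h_0)=\langle f,(A+\alpha\varphi(A))f\rangle+2\alpha\langle f,\varphi(A)A^{\beta/2}w_0\rangle.$$
The first term lies between $c_0\|f\|_\alpha^2$ and $\|f\|_\alpha^2$. By the spectral theorem, the second is at most $2\sqrt\alpha\,\mathsf b\|f\|_\alpha$ in absolute value.

Let $\hat{\mathcal T}$ denote integration against $\hat g$. Then $\|(\hat{\mathcal T}-\mathcal T)\phi\|\le\eta\|\phi\|_\infty$ for every bounded $\phi$. Applying this to $h$ and $h^2$ shows that (1) holds with an error of at most $2\eta\|\mathcal Tf\|+\eta^2+3\alpha\eta$. Applying it to $f$ and $f^2$ gives
$$\mathbb E\bar f_i^2\le\|\hat{\mathcal T}f\|^2+\alpha\,\mathbb E\hat{\mathcal T}(f^2)\le2\|f\|_\alpha^2+8\eta^2+4\alpha\eta.$$

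The difference $(Y_i-\bar h_i)^2-(Y_i-\bar h_{0,i})^2$ is at most $\min(4,4|\bar f_i|)$ in absolute value. For $u>0$, put $z^2=(k+u)/m+\eta^2+\alpha\eta$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-u}$,
$$|\hat{\mathcal L}(h)-\mathcal L(h)-K|\le C(z\|f\|_\alpha+z^2)+\alpha\Delta\qquad\text{for all }h\in\mathcal H,$$
where the random number $K$ does not depend on $h$. Combine this with $\hat{\mathcal L}(\hat h)\le\hat{\mathcal L}(h)$ and absorb the linear terms by the AM–GM inequality. For every $h\in\mathcal H$ we obtain
$$\alpha\|\hat h-h_0\|^2\le\|\hat h-h_0\|_\alpha^2\le C\big(\|h-h_0\|_\alpha^2+\alpha\mathsf b^2+z^2+\alpha\Delta\big).$$
Divide by $\alpha$ and integrate the tail in $u$. $\blacksquare$

**Proof of Theorem 8.** For $\varphi(t)=1-t$ we have $t+\alpha\varphi(t)\ge\max(t,\alpha)$, so $c_0=1/2$ works. Also $\Delta=0$. The inequality $t^{\bar\beta}\alpha^{1-\bar\beta}\le t+\alpha$ gives $\mathsf b^2\le\alpha^{\bar\beta}$. Finally, $\eta\le\alpha+\eta^2/\alpha$. Lemma 10 now gives the claim. $\blacksquare$

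**Upper bound in Theorem 5, and in Theorem 4 for $\beta\le1$.** Take
$$B=\big\lfloor\min\big(\delta_n^{-2/(\bar\beta+1)},\delta_N^{-2/(\bar\beta+2)}\big)\big\rfloor,\qquad m=\min(n,\lfloor N/B\rfloor).$$
Then $1\le B\le N$, and the algorithm uses at most $N$ forward draws. Theorem 8 bounds the risk by a multiple of $B^{-\bar\beta}+B\delta_n^2+B^2\delta_N^2$, which has the stated order. $\blacksquare$

**Lemma 11.** On $[0,1]$, the filter (3) satisfies $0\le\varphi\le1$ and $t^{(\beta-1)/2}\varphi(t)\le L^{1-\beta}$. It satisfies $\varphi(t)\ge(2/\pi)^{2\ell}$ for $t\le L^{-2}$. Its degree is less than $L\ell$, and the absolute values of its coefficients sum to at most $7^{L\ell}$.

*Proof.* Write $t=\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$. Then
$$F_L(t)=\Big(\frac{\sin L\vartheta}{L\sin\vartheta}\Big)^2\le\min\Big(1,\frac1{L^2t}\Big).$$
Since $\ell\ge(\beta-1)/2$, this gives the first two claims. If $t\le L^{-2}$, then $L\vartheta\le\pi/2$, so $\sin L\vartheta\ge\frac2\pi L\sin\vartheta$. Finally, the recurrence $\mathsf T_{L+1}(x)=2x\mathsf T_L(x)-\mathsf T_{L-1}(x)$ shows by induction that the coefficients of $\mathsf T_L(1-2t)$ have absolute sum at most $7^L$. The same bound holds for $F_L$, and this sum is submultiplicative. $\blacksquare$

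**Upper bound in Theorem 4 for $\beta>1$.** Since $\delta_N=e^{(1-\Lambda)/2}$, any positive power of $\delta_N$ times a fixed power of $\Lambda$ is bounded. We use this fact repeatedly. Let
$$L=\big\lfloor\min\big(\Lambda/(32\ell),\ \delta_n^{-1/(\beta+1)}\big)\big\rfloor.$$
If $L\le1$, then $\Lambda\lesssim1$ or $\delta_n\gtrsim1$. In both cases (4) is of constant order, and any $\hat h\in\mathcal H$ attains it. Otherwise $\Lambda\ge64$, and we set
$$\alpha_*=\delta_nL^{\beta-1}+(\delta_NL^{\beta-1})^{2/3},\quad B=\Big\lceil\frac1{\alpha_*}\Big\rceil,\quad m=\min\Big(n,\Big\lfloor\frac N{2B}\Big\rfloor\Big),\quad J=\Big\lfloor\frac N{6L\ell}\Big\rfloor.$$
We have $B\le2N^{1/3}$ and $6L\ell\le\Lambda\le N$, so $m,J\ge1$. Each of steps 1 and 2 uses at most $N/2$ queries.

Next, $L^2\alpha_*=\delta_nL^{\beta+1}+(\delta_NL^{\beta+2})^{2/3}\lesssim1$, so $\alpha\asymp\alpha_*\lesssim L^{-2}$. Hence $t+\alpha\varphi(t)\gtrsim t+\alpha$. For $t\le L^{-2}$ this follows from Lemma 11, and for larger $t$ it follows from $t\gtrsim\alpha$. Lemma 11 also gives $\mathsf b^2\le\alpha L^{2-2\beta}$. By Hoeffding's maximal inequality,
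$$\mathbb E\Delta\lesssim7^{L\ell}\sqrt{k/J}\lesssim14^{L\ell}\delta_N\le e^{\Lambda/12}\delta_N\lesssim\delta_N^{5/6}.$$
Lemma 10 therefore bounds the risk by a multiple of
$$\alpha L^{2-2\beta}+\frac{\delta_n^2}\alpha+\frac{\delta_N^2}{\alpha^2}+\delta_N^{5/6}\lesssim\frac{\delta_n}{L^{\beta-1}}+\frac{\delta_N^{2/3}}{L^{4(\beta-1)/3}}.$$
If the minimum defining $L$ is attained by its first entry, the right side is of order (ii) + (iii). Otherwise its first term is of order (i). So is the second, because $\delta_N^{2/3}\lesssim\Lambda^{-2\beta}\le L^{-2\beta}$. $\blacksquare$

## Appendix B: Proofs of the Lower Bounds

### B.1 From queries to a game on trees

A *type model* has finite sets of $X$-types and $Z$-types, and a joint law $\pi$ on them with rational probabilities and positive marginals. It also has a function $r$ from $Z$-types to $[-1,1]$, and a map that assigns each type a *view*. The view of a type tells at least whether it is an $X$-type or a $Z$-type.

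The *tree game* starts with $n$ isolated vertices. They carry i.i.d. $Z$-types and labels in $\{\pm1\}$ with mean $r(\text{type})$. The player sees labels and views, and makes at most $2N$ moves of each of two kinds.

- *Plant:* choose a view and receive a new isolated vertex, whose type is drawn from the marginal conditioned on that view.
- *Grow:* choose a vertex and receive a new neighbor, whose type is drawn from $\pi$ conditioned on the type of the chosen vertex.

**Lemma 12.** Take $\zeta>0$ and finitely many type models with the same types, marginals and views. There are finite spaces $\mathcal X,\mathcal Z$ whose points have fixed views, and for each model there is a random law $P$ with a random assignment of compatible types to points, such that the following hold.

(a) $X$ and $Z$ are uniform, and their pair of types has law $\pi$. Given either point, the type of the other follows the corresponding conditional of $\pi$. Also $Y\in\{\pm1\}$ and $\mathbb E[Y\mid X,Z]=r(\text{type of }Z)$.

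(b) For every learner there is a single strategy in the tree game whose output, in each model, is within total variation $\zeta$ of the learner's output averaged over $P$. If the learner makes no backward draws, the strategy grows only $Z$-vertices.

*Proof.* Choose integers $R,D$ that make all the counts below integral. Each space has $R$ points, divided among the views in proportion to their probabilities. Within each view, assign types uniformly at random, with exactly $R\pi(t)$ points of type $t$. Give a point of type $t$ exactly $D\pi(t'\mid t)$ half-edges marked $t'$. For each pair $(t,t')$, match the $RD\pi(t,t')$ corresponding half-edges on the two sides uniformly at random. Let $(X,Z)$ be the endpoints of a uniform edge, and draw $Y$ with the stated mean. Every point has degree $D$, and (a) follows.

The strategy simulates the learner as follows. It names each new random vertex by a uniform unused point with the same view. It grows each labeled vertex once to produce $X_i$. It plants a vertex whenever the learner mentions an unused point. It answers conditional draws by growing. It answers a joint draw by planting a $Z$-vertex with a random view and growing it. It reports marginal densities $1/R$, and joint density $1/(RD)$ or $0$ according to whether the two vertices are adjacent. This takes at most $n+N\le2N$ grow moves.

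To compare this with the real interaction, expose the type of a point, or the partner of a half-edge, only when it is first needed. At most $4N$ points are touched. First modify the real oracle so that density queries count only exposed edges. Given the modified history, the unexposed half-edges are uniformly matched. Each density answer is therefore wrong with probability $O(D/R)$. Next, each draw reuses a half-edge with probability $O(N/D)$, and otherwise reaches a touched point with probability $O(N/R)$. The type of a newly touched point is within total variation $O(N/D+N/R)$ of its law in the game. By exchangeability, a newly drawn point is uniform among the untouched points with its view.

The constants depend only on the models. Summing over the $O(N)$ steps and taking first $D$ and then $R$ large proves (b). $\blacksquare$

By (a), the operators $\mathcal T$ and $\mathcal T^*$ of $P$ act on functions of types exactly as in the type model. So the moment equation and the source condition pass from the type model to $P$.

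### B.2 The hard models

Fix an integer $L\ge1$, a rational $\sigma\in(0,1/2]$, $p\in\{0,1/2\}$ and $s\in\{-1,0,1\}$. A $Z$-type is a pair $(i,b)$ with *site* $i\in\{1,\dots,4L\}$ and *spin* $b=\pm1$. An $X$-type is a pair $(j,a)$ with site $j\in\{1,\dots,4L\}\cup\{\star\}$ and spin $a=\pm1$. Numerical sites are read modulo $4L$.

The site $i$ is uniform. Given $i$, the site $j$ equals $\star$, $i$ or $i-1$ with probabilities $\frac12,\frac14,\frac14$. Given both sites, each spin is uniform, and their correlation $\rho(i,j)=\mathbb E[ab\mid i,j]$ is
$$\rho(i,\star)=\sigma\mathbf 1\{i\le L\},\qquad\rho(j,j)=p,\qquad\rho(j+1,j)=-p\,u_j .$$
Here $u_{2L}=s$, $u_{4L}=0$, and $u_j=1$ otherwise.

Call the functions $(j,a)\mapsto af_j$ and $(i,b)\mapsto bq_i$ *odd*. Both operators preserve odd functions, and on coefficients they act by
$$(\mathcal T^*q)_\star=\frac\sigma{4L}\sum_{i\le L}q_i,\qquad(\mathcal T^*q)_j=\frac p2(q_j-u_jq_{j+1}), \tag{5}$$
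$$(\mathcal Tf)_i=\frac\sigma2f_\star\mathbf 1\{i\le L\}+\frac p4(f_i-u_{i-1}f_{i-1}).$$
Define $h_s=v+sd$, where
$$d=\epsilon\,a\,\mathbf 1\{j=\star\},\qquad v=\frac\kappa{4L}\,a\,\mathbf 1\{3L<j\le4L\}.$$
Then $\|d\|^2=\epsilon^2/2$. With $\gamma=\sigma\epsilon/2$, for every $s$ we have
$$\mathcal Td=\gamma\,b\,\mathbf 1\{i\le L\},\qquad\mathcal Tv=\frac{p\kappa}{16L}\,b\,\mathbf 1\{i=3L+1\}. \tag{6}$$
The label mean is $r=\mathcal Th_s$. We use two choices of parameters, and both give $|h_s|\le1$ and $\gamma\le1/2$.

- *Plain model:* $p=\kappa=0$ and $\epsilon=(\sigma^2/8)^{\beta/2}$.
- *Chain model,* for $\beta\ge1$: $p=1/2$, $0<\kappa\le(23L)^{1-\beta}$ and $\epsilon=\sigma\kappa/4$.

**Lemma 13.** In both models, $h_s=A^{\beta/2}w_s$ with $\|w_s\|\le1$.

*Proof.* In the plain model $Ad=(\sigma^2/8)d$, so we take $w_s=sd/\epsilon$.

In the chain model, let $q$ be any odd function and put $f=\mathcal T^*q$. By (5), $|q_j|\le4|f_j|+|q_{j+1}|$ for $j<4L$, and $|q_{4L}|=4|f_{4L}|$. Each numerical $X$-site has probability $1/(8L)$, so
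$$\|q\|\le4\sum_{j=1}^{4L}|f_j|\le4\sqrt{4L}\sqrt{8L}\,\|f\|\le23L\|\mathcal T^*q\|.$$
Thus $\mathcal T\mathcal T^*\succeq(23L)^{-2}$ on odd functions.

Now take $q_i=\kappa(4L+1-i)/L$ for $i>3L$, and $q_i=u_iq_{i+1}$ for $i\le3L$. Then $q_i=s\kappa$ for $i\le L$, and (5) gives $\mathcal T^*q=h_s$. The function $w_s=\mathcal T^*(\mathcal T\mathcal T^*)^{-\beta/2}q$ satisfies $A^{\beta/2}w_s=h_s$ and
$$\|w_s\|=\|(\mathcal T\mathcal T^*)^{(1-\beta)/2}q\|\le(23L)^{\beta-1}\kappa\le1.\qquad\blacksquare$$

To obtain $2^k$ candidates, attach to $X$ and $Z$ a common *cell* $c$, uniform on $\{1,\dots,k\}$. For $\omega\in\{-1,0,1\}^k$, use $s=\omega_c$ in cell $c$, and call the resulting function $h_\omega$. The view of a type consists of its side, cell and site. It also includes the spin when the site is $\star$ or exceeds $3L$.

The class $\mathcal H=\{h_\omega:\omega\in\{\pm1\}^k\}$ depends only on views, so it is the same for all the laws produced by Lemma 12. By Lemma 13, each of these laws with $\omega\in\{\pm1\}^k$ satisfies Assumption 1 with $h_0=h_\omega$.

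### B.3 The signs cannot be tested

Fix a deterministic strategy, and let $\mathbb P_\omega$ be the law of its transcript. Write $\omega^c$ for $\omega$ with coordinate $c$ set to zero.

**Lemma 14.** Suppose that $\gamma\le0.01\max(\delta_n,\delta_N/\sigma)$. Suppose also that either $L\ge12\Lambda$, or $L=2$ and only $Z$-vertices are grown. Then for every $\omega\in\{\pm1\}^k$,
$$\frac1k\sum_{c=1}^k\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^c})\le\frac14 .$$

*Proof.* Let $V=\lceil20N/k\rceil\le21N/k$. Fix $c$, and stop the game if the player tries to create more than $V$ edges in cell $c$. Then $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^c})$ is at most the probability of stopping under $\mathbb P_\omega$, plus the total variation between the stopped transcripts. In the original game, at most $k/10$ cells receive more than $V$ edges. So the stopping probabilities average to at most $0.1$, and it suffices to bound the second term by $0.15$.

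Put $s=\omega_c$. We first change $u_{2L}$ from $s$ to $0$ in cell $c$, keeping the label mean. We then change the label mean from $\mathcal Tv+s\mathcal Td$ to $\mathcal Tv$. Both steps use the following fact. Each move is determined by earlier observations, so the probability of a feasible transcript equals the probability that its forest, treated as fixed in advance, displays the recorded data.

*Step 1: cutting the path.* Add to the transcript the spins of all $Z$-vertices with site at most $L$. This can only increase total variation, and by (6) the labels now depend only on recorded data. Call an edge of cell $c$ *central* if it joins $X$-site $2L$ to $Z$-site $2L+1$.

Given the sites, the spins can be generated as follows. Each edge is independently *open* with probability $|\rho|\le1/2$. An open edge copies the spin and multiplies it by the sign of $\rho$. A closed edge gives a fresh uniform spin.

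Fix a transcript $\tau$, and let $O$ be the set of open non-central edges in cell $c$. For $u_{2L}=u\in\{s,0\}$, the probability of $\tau$ is
$$K(\tau)\sum_O\Pr(O)\,W_u(O).$$
Here $W_u(O)$ is the conditional probability of the recorded spins in cell $c$ when all roots have uniform spins. The factor $K(\tau)$ accounts for sites, labels, planted spins and the other cells, and does not depend on $u$.

If the recorded spins conflict with $O$, then $W_0(O)=0$. Otherwise $W_0(O)=2^{-\mathsf c(O)}$, where $\mathsf c(O)$ counts the open components that contain a recorded spin. Closing an edge creates no conflict and raises $\mathsf c$ by at most one. So opening an edge at most doubles $W_0$. When $u=0$, conditionally on $\tau$ and on all other edges, each edge is therefore open with probability at most $2/3$.

A forest with at most $V$ edges has at most $V^2$ paths of length $2L$. Hence, when $u=0$, the conditional probability given $\tau$ that $O$ contains such a path is at most
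$$V^2(2/3)^{2L}\le441\,e^{2\Lambda-2}(4/9)^{12\Lambda}\le0.05$$
if $L\ge12\Lambda$. If $L=2$ and only $Z$-vertices are grown, every tree is a star and this probability is zero.

An open path from a recorded spin to an endpoint of a central edge has at least $2L$ edges. If $O$ has no path of that length, central edges do not affect the recorded spins, and $W_s(O)=W_0(O)$. Thus every transcript is at least $0.95$ times as likely under $u=s$ as under $u=0$. This step costs at most $0.05$ in total variation.

*Step 2: changing the labels.* Return to the original views, with $u_{2L}=0$ in cell $c$. The probability of a transcript is a product over its trees. The two laws differ only in the factors of trees whose root is labeled, lies in cell $c$, and has site at most $L$. Their KL divergence is therefore the sum of the expected log-likelihood ratios of these trees.

Consider one such tree. Its label $y$ is uniform under both laws. Condition on $y$, on the site of the root, and on the independent randomness that drives all other trees. The player then follows a deterministic strategy in this tree. Let $P^\pm$ be the law of the tree's transcript given root spin $\pm1$, and let $E$ be its number of edges. The two conditional laws are
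$$\mu_s=\tfrac{1+s\gamma y}2P^++\tfrac{1-s\gamma y}2P^-\qquad\text{and}\qquad\mu_0=\tfrac12(P^++P^-).$$
The conditional expectation of the log-likelihood ratio is
$$\mathrm{KL}(\mu_s\|\mu_0)\le\chi^2(\mu_s\|\mu_0)=\frac{\gamma^2}2\sum\frac{(P^+-P^-)^2}{P^++P^-}\le\gamma^2\min\{1,H^2(P^+,P^-)\}.$$

Let $P^\circ$ be the law of the tree's transcript when $\sigma$ is replaced by $0$ in this tree. No path of correlated edges then joins the root to a visible spin, so $P^\circ$ does not depend on the root spin. Given the type of the parent, the laws of one grow move under $\sigma$ and under $0$ have KL divergence at most $\sigma^2$. The chain rule and data processing give $\mathrm{KL}(P^\pm\|P^\circ)\le\sigma^2\mathbb E_{P^\pm}E$. Since $\mu_0\le2\mu_s$,
$$H^2(P^+,P^-)\le2\mathrm{KL}(P^+\|P^\circ)+2\mathrm{KL}(P^-\|P^\circ)\le4\sigma^2\mathbb E_{\mu_0}E\le8\sigma^2\mathbb E_{\mu_s}E.$$

Cell $c$ has $n/k$ labeled roots in expectation and at most $V$ edges. Summing over trees, the total divergence is at most $\gamma^2\min(n/k,8\sigma^2V)\le0.0168$. By Pinsker's inequality, this step costs at most $0.1$ in total variation. $\blacksquare$

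### B.4 Lower bounds in Theorems 4 and 5

Given $\hat h$, let $\hat\omega_c$ be the sign $s$ for which $h_s$ is closest to $\hat h$ in cell $c$. Then
$$\|\hat h-h_\omega\|^2\ge\frac{\epsilon^2}{2k}\,\#\{c:\hat\omega_c\ne\omega_c\}.$$
We follow Assouad's argument and draw $\omega$ uniformly from $\{\pm1\}^k$. Two vectors that differ only in coordinate $c$ share the same $\omega^c$. So in the tree game,
$$\Pr(\hat\omega_c\ne\omega_c)\ge\tfrac12-\mathbb E_\omega\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^c}).$$
Under the hypotheses of Lemma 14, these probabilities average to at least $1/4$. This extends to randomized strategies by conditioning. Lemma 12 with $\zeta=1/20$ then shows that every learner has risk at least $\epsilon^2/10$ on some instance.

Use the plain model with $L=\lceil12\Lambda\rceil$. Choose a rational $\sigma$ between $0.005$ and $0.01$ times $\max(\delta_n^{1/(\beta+1)},\delta_N^{1/(\beta+2)})$. Since $\gamma\le\sigma^{\beta+1}$, Lemma 14 applies. For every $\beta>0$ we get
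$$\mathfrak R^\to\ge\mathfrak R\gtrsim\sigma^{2\beta}\asymp\delta_n^{2\beta/(\beta+1)}+\delta_N^{2\beta/(\beta+2)}. \tag{7}$$
This settles $\beta\le1$ and gives term (i).

For $\beta>1$, use the chain model with $\kappa=(23L)^{1-\beta}$. Take $L=\lceil12\Lambda\rceil$ for $\mathfrak R$ and $L=2$ for $\mathfrak R^\to$. We claim that the risk is at least of order
$$\kappa\delta_n+\kappa^{4/3}\delta_N^{2/3}. \tag{8}$$
If $\delta_n>\kappa$, then (8) is at most $2\delta_n^2$, and the claim follows from (7). Otherwise choose a rational $\sigma$ between $0.005$ and $0.01$ times $\max\{(\delta_n/\kappa)^{1/2},(\delta_N/\kappa)^{1/3}\}$. Then $\sigma\le0.01$ and $\gamma\le\sigma^2\kappa$, so Lemma 14 applies. The value $\epsilon^2=\sigma^2\kappa^2/16$ has the order of (8).

For $\mathfrak R$ we have $\kappa\asymp\Lambda^{1-\beta}$, which gives terms (ii) and (iii). For $\mathfrak R^\to$ we have $\kappa\asymp1$, which gives Theorem 5. $\blacksquare$

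### B.5 Proofs of Remark 6 and Proposition 7

**Proof of Remark 6.** With probability $\theta>0$, replace $Z$ by a flagged copy of $X$ and let $Y$ have mean $h_0(X)$. Then $A$ becomes $(1-\theta)A+\theta I$. This operator is injective, commutes with $A$ and dominates it, so the source condition persists. Queries at flagged points have known answers. A flagged point is observed or drawn at random with probability at most $2N\theta$, and we let $\theta\to0$.

For the second claim, add the spins of $Z$-types with site at most $L$ to the views. By (6), each $\mathcal Th$ with $h\in\mathcal H$ is then a fixed function of the view, so revealing it gives no further information. Step 1 of Lemma 14 is unchanged. In Step 2, each label in cell $c$ contributes divergence at most $\gamma^2$. So the lemma holds whenever $\gamma\le0.01\delta_n$, and the choices of $\sigma$ based on $\delta_n$ remain valid. $\blacksquare$

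**Proof of Proposition 7.** Use the chain model with $k=L=1$ and $\sigma=n^{-1/4}$. Rationality of $\sigma$ is not needed here. Replace the law of the types by its equal mixture with the product of its marginals. Represent each type by an interval in $[0,1]$ whose length is its probability. Then $1/2\le g_0\le C$, and $\mathcal T$ is halved on odd functions.

The spectrum of $\mathcal T\mathcal T^*$ on odd functions now lies in $[46^{-2},1/4]$. With $q$ as in Lemma 13, we have $h_s=\mathcal T^*(2q)$, and we take $w_s=\mathcal T^*(\mathcal T\mathcal T^*)^{-\beta/2}(2q)$. For a small constant $\kappa=\kappa(\beta)\le1$, this gives $\|w_s\|_\infty\le1$. The same spectral bounds give $\|\mathcal T(w_s-h_s)\|\gtrsim1$.

For $s=\pm1$, let $\mathcal H=\{h_1,h_{-1},w_s\}$, and let $Y\in\{\pm1\}$ have conditional mean $\mathcal Th_s(Z)$. Each RDIV iterate minimizes the empirical mean of $(Y-\mathcal Th)^2$ plus a penalty in $[0,4\alpha_n]$. By Hoeffding's inequality, with probability tending to one no iterate equals $w_s$. On that event the output coincides with the output for the class $\{h_1,h_{-1}\}$. The latter is a function of $(Y_i,h_{\pm1}(X_i),\mathcal Th_{\pm1}(Z_i))_{i\le n}$.

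Apart from the labels, these data have the same law for both values of $s$. Compare both laws with the one whose label mean is $\mathcal Tv$. Pinsker's inequality bounds the total variation between them by $2\sqrt{n\gamma^2/2}\le0.18$. So for one value of $s$, the output is $h_{-s}$ with probability at least $0.41-o(1)$. The squared error is then $4\|d\|^2=\kappa^2n^{-1/2}/8$. $\blacksquare$

## Appendix C: Proof of Theorem 9

**A complete problem.** We use the following result (Shi, 2003; Aharonov, 2003). For every language in $\mathsf{BQP}$, an input can be mapped in polynomial time to a circuit $G$ of NOT, Toffoli and Hadamard gates with this property: the first qubit of $G|0\cdots0\rangle$ reads $1$ with probability $p_G\ge2/3$ on yes-inputs, and $p_G\le1/3$ on no-inputs.

Let $\mathsf H$ be the Hadamard gate, and let $\mathsf H^{\otimes}$ apply it to every qubit. Define
$$U=\mathsf H^{\otimes}G^\top(\mathsf H\,\mathrm{NOT}\,\mathsf H)_1\,G\,\mathsf H^{\otimes}.$$
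This circuit has an even number of Hadamard gates. Pair each of them with a Hadamard gate on one extra qubit, so that the net action on that qubit is the identity. Every gate is now a permutation or $\mathsf H\otimes\mathsf H$.

Regard states as real functions on $\{0,1\}^M$ with the uniform measure, where $M$ is the number of qubits. Then $\mu:=\langle\mathbf 1,U\mathbf 1\rangle=1-2p_G$. So $|\mu|\ge1/3$, and the sign of $\mu$ decides the input. Pad with identities and write $U=U_{L+1}\cdots U_{3L}$, where $L$ is a power of two of polynomial size. Set $U_j=I$ for the other $j<4L$, and $U_{4L}=0$.

**The instance.** Modify the chain model, with one cell, by giving every type whose site is not $\star$ a uniform *register* in $\{0,1\}^M$. When both sites are numerical, let $y$ be the register of $X$ and $y'$ that of $Z$. If the sites are $(i,j)=(j,j)$, set $y'=y$ and keep correlation $1/2$. If the sites are $(j+1,j)$, there are three cases.

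- If $U_j$ is a permutation, choose $y'$ so that $\phi(y')=(U_j\phi)(y)$ for all $\phi$, and use correlation $-1/2$.
- If $U_j=\mathsf H\otimes\mathsf H$ on qubits $t$ and $t'$, obtain $y'$ by resampling these two bits uniformly, and use correlation $-(-1)^{y_ty'_t+y_{t'}y'_{t'}}$.
- If $j=4L$, set $y'=y$ and use correlation $0$.

The entries of $\mathsf H\otimes\mathsf H$ are $\pm1/2$. So in all three cases, given the sites, $\mathbb E[ab\,\phi(y')\mid y]=-\frac12(U_j\phi)(y)$. The coefficients of an odd function are now functions of the register, and (5) becomes
$$(\mathcal T^*q)_\star=\frac\sigma{4L}\sum_{i\le L}\langle\mathbf 1,q_i\rangle,\qquad(\mathcal T^*q)_j=\frac14(q_j-U_jq_{j+1}).$$
The gates are orthogonal, so the proof of Lemma 13, with norms in place of absolute values, again gives $\mathcal T\mathcal T^*\succeq(23L)^{-2}$ on odd functions.

Let $\kappa$ be the largest power of two not exceeding $(23L)^{1-\beta}$. Take $q_i=\kappa\frac{4L+1-i}L\mathbf 1$ for $i>3L$, and $q_i=U_iq_{i+1}$ for $i\le3L$. Then $\|q\|\le\kappa$, and $q_i=\kappa U\mathbf 1$ for $i\le L$. With $v$ and $d$ as in Appendix B.2,
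$$h_0:=\mathcal T^*q=v+\mu d .$$
As in Lemma 13, $h_0$ satisfies the source condition. Equation (6) is unchanged. Letting $Y\in\{\pm1\}$ have conditional mean $\mathcal Tv+\mu\mathcal Td$ gives a valid instance.

**The reduction.** Let $n\ge16$ be the smallest power of $16$ such that $Cn^{-\nu}\le10^{-3}\kappa^2/32$, and put $\sigma=n^{-1/4}$. Then $n$ is polynomial in $L$. Since $\|d\|^2=\kappa^2n^{-1/2}/32$, we have
$$Cn^{-1/2-\nu}\le10^{-3}\|d\|^2 .$$
All joint and conditional probabilities are dyadic and involve one gate at a time. So exact circuits for the four queries, and for $v$ and $d$, can be built in polynomial time without knowing $\mu$.

Generate $n$ observations with label mean $\mathcal Tv$, which is explicit in (6). Their law is within total variation $\sqrt{n\gamma^2/2}\le0.09$ of the valid data, because $\gamma=\sigma^2\kappa/8$. Run the algorithm, clip its output to $[-1,1]$, and put $\hat\mu=\langle\hat h,d\rangle/\|d\|^2$.

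Since $\langle v,d\rangle=0$, valid data would give $\mathbb E(\hat\mu-\mu)^2\le10^{-3}$. By Markov's inequality, on the generated data $|\hat\mu-\mu|\le0.1$ with probability at least $0.81$. Finally, $O(\|d\|^{-2})$ draws of $X$ estimate $\hat\mu$ within $0.1$ with probability $0.99$. This determines the sign of $\mu$ in polynomial time with probability at least $0.8$. Hence $\mathsf{BQP}\subseteq\mathsf{BPP}$, and the reverse inclusion always holds. $\blacksquare$
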